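\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Risk}{\mathrm{Risk}}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Ass}{Assumption}
\newtheorem{Cor}{Corollary}

\title{Two-Sample Test for the Probability Matrices of Stochastic Block Models:\\ A Sharp Detection Boundary and a Computational Barrier from Lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two stochastic block models can differ because nodes have changed community, or because the communities connect differently. To separate these causes, one must test whether two $K\times K$ probability matrices agree up to an unknown matching of the communities. We study this problem for $K\to\infty$, with communities of comparable size that can be recovered exactly and edge probabilities of a common order. Let $\Delta$ be the sum of the squared standardized differences between the matrices under the best matching. We propose a test statistic and prove that it attains the minimax detection boundary, which is $\Delta=K^{3/2}(\log K)^{1/2}$ with leading constant one. We then show that efficient tests fall far short of this boundary when $K$ grows polynomially in the number of nodes $n$. If the learning with errors problem is hard, no polynomial-time test for dense networks detects $\Delta=K^{-\eps}\min(K^4,n^2)$, even when it is given the true communities. For $K=\sqrt n$, a root mean square difference of about $n^{-5/8}$ is therefore detectable, while one of $n^{-\eps}$ is not detectable in polynomial time. When the null hypothesis tolerates a difference as large as the estimation error, a quasi-polynomial test that is given the communities matches the corresponding barrier up to a factor $K^{\eps}$.
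\end{abstract}

\section{Introduction}\label{Introduction}

The stochastic block model \cite{Holland} describes a network on $n$ nodes by two parameters. A label map $g$ divides the nodes into $K$ communities, and a symmetric $K\times K$ probability matrix $B$ records how the communities connect. Distinct nodes $i$ and $j$ are joined with probability $B_{g(i)g(j)}$, independently over pairs. For one network, much is known about recovering $g$ \cite{Zhang}, estimating the edge probabilities \cite{Gao} and checking the fit \cite{Lei}, also when $K$ grows with $n$.

For two networks, most tests compare the models node by node. Ghoshdastidar et al.\ \cite{Ghosh} obtained minimax rates for testing the equality of two edge-probability matrices. Gangrade et al.\ \cite{Gangrade} and Brahma et al.\ \cite{Brahma} tested for a change in the memberships. Without node correspondence, Tang et al.\ \cite{Tang} gave a consistent test for random dot product graphs of fixed dimension, and Dan \cite{Dan} compared the numbers of aligned and unaligned graphs needed to detect a planted-partition difference.

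Our starting point is the paper of Fu, Hu, Keita and Liu \cite{Fu}. For independent networks $X$ and $Y$ with parameters $(g_x,B^x)$ and $(g_y,B^y)$, they proposed a singular value test of $(g_x,B^x)=(g_y,B^y)$ that allows $K$ to diverge. They divided the alternative into four cases: (i) the numbers of communities differ; (ii) only the probability matrices differ; (iii) only the labels differ; (iv) both differ. They stressed that applications require telling these cases apart, and left this problem open.

Once the communities are recovered, the difficulty lies in separating (iii) from (iv). If the two partitions differ, nothing says which community of $Y$ corresponds to a given community of $X$. The test problem is therefore
\begin{equation}\label{eq:problem}
H_0:\ \text{there is a permutation }\pi\text{ with }B^x_{uv}=B^y_{\pi(u)\pi(v)}\text{ for all }u,v.
\end{equation}
The same problem arises when two networks on different sets of nodes are compared.

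In this paper, we determine how large a violation of \eqref{eq:problem} must be for it to be detected. We measure it by the sum $\Delta$ of the squared standardized differences under the best permutation. On this scale, the error in estimating either matrix is of order $K^2$, and any difference $\Delta\gg K$ is detectable when $\pi$ is known. Under the regularity assumptions of Section \ref{method}, with edge probabilities of order $\rho$, we prove the following.
\begin{enumerate}
\item The minimax detection boundary is $\Delta=K^{3/2}\sqrt{\log K}$. Above $1+\eps$ times this value, the proposed test has power tending to one. Below $1-\eps$ times this value, no test beats random guessing in the worst case. This holds for every diverging $K=o(n\rho/\log n)$, and it yields a consistent rule for the four cases.
\item Suppose that the learning with errors problem is hard and that $K$ grows polynomially in $n$. Then no polynomial-time test beats random guessing at $\Delta=K^{-\eps}\min(K^4,\rho n^2)$, even if it is given the labels. The barrier can thus lie far above the estimation error.
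\item If the null hypothesis is relaxed to $\Delta\le\Delta_0$ with $K^2\le\Delta_0\le\rho n^2/K^4$, the barrier becomes $K^{4-\eps}\Delta_0$. Given the labels, a quasi-polynomial test succeeds at $K^{4+\eps}\Delta_0$.
\end{enumerate}

The closest work to the first result is that of Wu, Xu and Yu \cite{Wu}. They found the sharp threshold for detecting correlation between two unlabeled random graphs with independent and identically distributed edges. In our problem the networks are independent, the matrices are arbitrary, and both hypotheses are composite. Our lower bound uses a prior under which the problem becomes a correlation test, and then follows their conditional second moment method. Our upper bound shows that this prior is least favorable among all admissible matrices and community sizes.

For the second result, the closest work concerns approximate graph isomorphism. Minimizing the number of mismatched pairs is NP-hard to approximate within any constant factor \cite{Arvind}, and O'Donnell et al.\ \cite{ODonnell} derived the hardness of robust isomorphism from a hypothesis on random linear equations. These results do not apply to \eqref{eq:problem}, where the null matrices are exactly isomorphic and all the discrepancy comes from sampling. Exact isomorphism is solvable in quasi-polynomial time \cite{Babai}. Ding, Du and Li \cite{Ding} gave low-degree evidence that detecting a weak correlation between random graphs is hard. Our reduction encodes linear equations in a graph in the manner of Cai, F\"urer and Immerman \cite{CFI} and Tor\'an \cite{Toran}. The use of lattice problems for statistical lower bounds follows Bruna et al.\ \cite{Bruna}. The additional idea here is to lay a slowly varying signal along a cycle of nearly $K^2$ matrix entries, so that sampling noise hides the error in the equations.

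We use the following notation. An unordered pair $e=\{u,v\}$ of communities, with $u=v$ allowed, is called a block, and $\pi e=\{\pi(u),\pi(v)\}$. For a symmetric matrix $W$, we write $W^\pi_e=W_{\pi e}$ and $\|W\|^2=\sum_eW_e^2$. The positive constants $c$ and $C$ may change from line to line.

Section \ref{method} introduces the test and states its size, power and optimality. Section \ref{Computation} gives the computational results, and Section \ref{Discussion} discusses what remains open. The proofs are in the Appendix.

\section{A Two-Sample Test for the Probability Matrices}\label{method}

Fix $c_0\in(0,1/5]$, and let $\rho=\rho_n\in(0,1]$ and $K=K_n$. We consider the following conditions on each of the two models.

\begin{Ass}\label{Ass:1}
Every entry of the probability matrix lies in $[c_0\rho,(1-c_0)\rho]$.
\end{Ass}

\begin{Ass}\label{Ass:2}
Every community has between $c_0n/K$ and $n/(c_0K)$ nodes. Moreover, $K\to\infty$ and $n\rho/(K\log n)\to\infty$.
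\end{Ass}

\begin{Ass}\label{Ass:3}
The diagonal entries of the probability matrix are at least $3\rho/4$, and the other entries are at most $\rho/2$.
\end{Ass}

Assumption \ref{Ass:3} is used only to recover the communities. Under it, we estimate the partition of $X$ by maximizing
\begin{equation}\label{eq:labels}
\sum_{i<j:\ g(i)=g(j)}(X_{ij}-5\rho/8)
\end{equation}
over all partitions $g$, and we treat $Y$ in the same way. By Lemma \ref{Lem:labels}, both partitions are then exact with probability tending to one. Theorems \ref{Thm:null} and \ref{Thm:power} remain true without Assumption \ref{Ass:3} for any estimator with this property. All limits below are uniform over the models that satisfy the assumptions.

Let $M^x_e$ be the number of node pairs in block $e$ of $X$, and let $v^x_e=B^x_e(1-B^x_e)/M^x_e$ be the variance of its edge density. With the same notation for $Y$, define
\[
\Delta_\pi=\sum_e\frac{(B^x_e-B^y_{\pi e})^2}{v^x_e+v^y_{\pi e}},\qquad \Delta=\min_\pi\Delta_\pi,\qquad r_K=K^{3/2}\sqrt{\log K}.
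\]
Hypothesis \eqref{eq:problem} says that $\Delta=0$. Under Assumptions \ref{Ass:1} and \ref{Ass:2},
\begin{equation}\label{eq:scale}
\Delta_\pi\asymp\frac{n^2}{\rho K^2}\,\|B^x-(B^y)^\pi\|^2,\qquad\text{so that always }\Delta\le C\rho n^2 .
\end{equation}

The statistic is built from the estimated partitions. In each block, set aside the lexicographically first $\lceil M_e/\sqrt{\log n}\rceil$ node pairs as a pilot sample, and let $\tilde B_e$ be their edge density. Let $\widehat B_e$ be the edge density of the remaining $m_e$ pairs. Put
\[
\widehat V_e=\frac{\widehat B_e(1-\widehat B_e)}{m_e-1},\qquad \tilde V_e=\frac{\tilde B_e(1-\tilde B_e)}{m_e},
\]
and define
\begin{equation}\label{eq:stat}
T_\pi=\sum_e\frac{(\widehat B^x_e-\widehat B^y_{\pi e})^2-\widehat V^x_e-\widehat V^y_{\pi e}}{\tilde V^x_e+\tilde V^y_{\pi e}},\qquad T=\min_\pi T_\pi .
\end{equation}
A term with zero denominator is set to zero. Each numerator is the usual unbiased estimator of a squared difference of means, as in \cite{ChenQin}. The pilot sample makes the denominator independent of it, so no bias accumulates over the blocks. Let $z_\alpha$ be the upper $\alpha$ quantile of $N(0,1)$. The rejection rule is
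\begin{equation}\label{eq:rej}
\text{reject }H_0\text{ if }T>z_\alpha K .
\end{equation}

\subsection{The Asymptotic Null Distribution}

\begin{Thm}\label{Thm:null}
Suppose that Assumptions \ref{Ass:1}--\ref{Ass:3} hold and that $\Delta_\pi=0$. When the estimated communities are given their true names, $T_\pi/K\stackrel{d}{\longrightarrow}N(0,1)$. Consequently,
\[
\bbP\{T>z_\alpha K\}\le\alpha+o(1).
\]
\end{Thm}

The critical value needs no correction for the search over permutations, because minimizing can only lower the statistic. The cost of the search appears in the power.

\subsection{The Asymptotic Power and Its Optimality}

\begin{Thm}\label{Thm:power}
Suppose that Assumptions \ref{Ass:1}--\ref{Ass:3} hold, and fix $\eps\in(0,1)$. With probability tending to one,
\begin{equation}\label{eq:sandwich}
(1-\eps)\Delta-(1+\eps)r_K\le T\le(1+\eps)\Delta+\eps r_K .
\end{equation}
In particular, the power of \eqref{eq:rej} tends to one if $\Delta\ge(1+\eps)r_K$.
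\end{Thm}

For a test $\psi$, define
\[
\Risk(\psi;\Delta_0,\Delta_1)=\sup_{\Delta\le\Delta_0}\bbP\{\psi\text{ rejects}\}+\sup_{\Delta\ge\Delta_1}\bbP\{\psi\text{ accepts}\}.
\]
The suprema run over pairs of models that satisfy Assumptions \ref{Ass:1}--\ref{Ass:3} with the given $n$, $K$ and $\rho$. Random guessing has risk one.

\begin{Thm}\label{Thm:lower}
Let $K\to\infty$ and $n\rho/(K\log n)\to\infty$, and fix $\eps\in(0,1)$. Then
\[
\inf_\psi\Risk\big(\psi;0,(1-\eps)r_K\big)\to1,
\]
even if $\psi$ is given $g_x$ and $g_y$.
\end{Thm}

We can now treat the four cases of \cite{Fu}, for two networks on the same nodes. Report (i) if the estimated numbers of communities differ. If the estimated partitions coincide, match each community with itself, and report (ii) if $T_{\mathrm{id}}>K\log K$ and ``no difference'' otherwise. In the remaining situation, report (iv) if $T>K\log K$ and (iii) otherwise.

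\begin{Cor}\label{Cor:four}
Let each model satisfy Assumptions \ref{Ass:1}--\ref{Ass:3} with its own number of communities. Suppose that $\Delta_{\mathrm{id}}\ge2K\log K$ in case (ii), and that $\Delta\ge(1+\eps)r_K$ in case (iv). Then the rule above is correct with probability tending to one. No rule has this property uniformly if $1+\eps$ is replaced by $1-\eps$.
\end{Cor}

\section{The Computational Barrier}\label{Computation}

The statistic \eqref{eq:stat} searches over $K!$ permutations. We show that every efficient substitute loses a polynomial factor, provided that the learning with errors (LWE) problem of Regev \cite{Regev} is hard.

Fix an integer $k\ge1$. For a dimension $d$, let $Q$ be the product of the first $2k$ primes larger than $d$. Let $A$ be a uniformly random $d^2\times d$ matrix over $\bbZ_Q$. In the \emph{planted} case we observe $A$ and $b=As+\zeta$ modulo $Q$. Here $s$ is uniform on $\bbZ_Q^d$, and the coordinates of $\zeta$ are independent $N(0,d^{3/2})$ variables rounded to integers. In the \emph{uniform} case, $b$ is uniform and independent of $A$.

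\begin{Ass}[LWE]\label{Ass:LWE}
For every fixed $k$ and every sequence of randomized circuits of size polynomial in $d$, the acceptance probabilities in the planted and uniform cases differ by $o(1)$.
\end{Ass}

The \emph{strong form} of the assumption says the same for circuits of quasi-polynomial size $\exp\{(\log d)^{O(1)}\}$. Both forms are standard in cryptography. They are supported by quantum reductions from worst-case lattice problems with polynomial approximation factors \cite{Regev,PRS}. We do not use those reductions.

\begin{Thm}\label{Thm:hard}
Suppose that Assumption \ref{Ass:LWE} holds, and fix $\beta,\eps>0$. Let $K\ge n^\beta$, $n\rho/(K\log n)\to\infty$, $\Delta_0\ge0$ and
\[
\Delta_1=K^{-\eps}\min\{K^4(1+\Delta_0),\ \rho n^2\}.
\]
Every test $\psi$ computed by randomized circuits of size polynomial in $n$ satisfies
\[
\liminf_{n\to\infty}\Risk(\psi;\Delta_0,\Delta_1)\ge1,
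\]
even if it is given $g_x$ and $g_y$. Under the strong form of the assumption, the same holds for circuits of quasi-polynomial size.
\end{Thm}

Problem \eqref{eq:problem} is the case $\Delta_0=0$. If $K^4\ge\rho n^2$, the barrier is within a factor $O(K^\eps)$ of the largest possible value of $\Delta$, by \eqref{eq:scale}. For example, let $\rho=1$ and $K=\lfloor\sqrt n\rfloor$. Every entry of both matrices is then estimated with standard error of order $n^{-1/2}$, and \eqref{eq:rej} detects a root mean square difference of order $n^{-5/8}(\log n)^{1/4}$. Yet, for every $\eps>0$, no polynomial-time test detects a difference of $n^{-\eps}$.

\begin{Thm}\label{Thm:fast}
Let $K\to\infty$, $n\rho/(K\log n)\to\infty$ and $\Delta_1/\{K^4(K^2+\Delta_0)\}\to\infty$. Given $g_x$ and $g_y$, there is a randomized test $\psi$ with $\Risk(\psi;\Delta_0,\Delta_1)\to0$ that runs in time $n^{O(1)}+\exp\{(\log K)^{O(1)}\}$.
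\end{Thm}

Suppose that $K\ge n^\beta$ and $K^2\le\Delta_0\le\rho n^2/K^4$. By \eqref{eq:sandwich}, any fixed ratio $\Delta_1/\Delta_0>1$ is statistically sufficient. Under the strong form of Assumption \ref{Ass:LWE}, Theorems \ref{Thm:hard} and \ref{Thm:fast} show that quasi-polynomial tests with known labels need the ratio $K^{4+o(1)}$, and that this ratio suffices.

The same proofs determine how well the matching distance $D(W,W')=\min_\pi\|W-(W')^\pi\|$ can be approximated for symmetric $K\times K$ matrices with rational entries.

\begin{Cor}\label{Cor:match}
Given $W$, $W'$ and $t>0$, one can distinguish $D\le t$ from $D>3K^2t$ in randomized quasi-polynomial time. Under the strong form of Assumption \ref{Ass:LWE}, this is impossible if $3K^2$ is replaced by $K^{2-\eps}$, for any fixed $\eps\in(0,2)$.
\end{Cor}

\section{Discussion}\label{Discussion}

We have found the exact separation needed to decide whether two block models share a probability matrix. Not knowing the matching of the communities raises the separation from order $K$ to $K^{3/2}\sqrt{\log K}$. Under the LWE assumption, requiring an efficient test raises it much further. This second loss has nothing to do with community detection, since it persists when the labels are known.

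Both lower bounds concern the worst case, and they use highly symmetric matrices. Matrices whose communities are easy to match need not be difficult. Likewise, Theorem \ref{Thm:power} holds for all sizes allowed by Assumption \ref{Ass:2}, whereas the proof of Theorem \ref{Thm:lower} uses nearly equal sizes.

One gap remains. For the exact null hypothesis and $K^4\ll\rho n^2$, our results place the quasi-polynomial boundary between $K^{4-o(1)}$ and $K^{6+o(1)}$, but do not locate it. The test of Theorem \ref{Thm:fast} makes no use of the independence of the sampling errors, so it may be possible to improve it. We also leave open the case of networks that are too sparse for exact recovery.

\section{Appendix}

Throughout, $\lambda=\rho n^2/K^2$ is the order of the expected number of edges in a block. Since $\lambda\ge(n\rho/K)^2$, Assumption \ref{Ass:2} gives $\lambda/\log^2n\to\infty$. We begin with two lemmas. The first is of a standard type; see \cite{Zhang}.

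\begin{Lem}\label{Lem:labels}
Under Assumptions \ref{Ass:1}--\ref{Ass:3}, the true partition is the unique maximizer of \eqref{eq:labels} with probability tending to one.
\end{Lem}

\begin{proof}
Let $g$ be the true partition, and let $n_*$ be the size of its smallest community. Consider a partition $g'$ that disagrees with $g$ on $D$ node pairs. The value of \eqref{eq:labels} at $g$ minus its value at $g'$ is a sum of $D$ independent bounded terms. Each has mean at least $\rho/8$ and variance at most $\rho$. By Bernstein's inequality, the sum is nonpositive with probability at most $\exp(-c\rho D)$.

Call a node bad if it lies in at least $n_*/4$ of the $D$ pairs, and good otherwise. The two classes of a good node, under $g$ and under $g'$, differ in fewer than $n_*/4$ nodes. Hence two good nodes are together in $g'$ if and only if they are together in $g$. It follows that $g'\ne g$ has $j\ge1$ bad nodes, and that at most $n^{2j}$ partitions have $j$ bad nodes. As $D\ge jn_*/8$, the failure probability is at most $\sum_{j\ge1}n^{2j}\exp(-c\rho n_*j)=o(1)$.
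\end{proof}

We may therefore compute \eqref{eq:stat} with the true partitions.

\begin{Lem}\label{Lem:expand}
Under Assumptions \ref{Ass:1} and \ref{Ass:2}, the following holds conditionally on the pilot samples and on an event of probability $1-o(1)$. Uniformly in $\pi$,
\[
T_\pi=(1+o(1))\Delta_\pi+L_\pi+S+R_\pi,
\]
where $S=O_p(K)$ does not depend on $\pi$, and:
\begin{enumerate}
\item[(a)] $\bbE\exp(tL_\pi)\le2\exp(Ct^2\Delta_\pi)$ for $|t|\le1$, and $L_\pi=0$ if $\Delta_\pi=0$;
\item[(b)] $\bbE\exp(tR_\pi)\le2\exp\{(1+o(1))K^2t^2/4\}$ if $t=t_n\to0$;
\item[(c)] $(S+R_\pi)/K\stackrel{d}{\longrightarrow}N(0,1)$ for every deterministic sequence $\pi$.
\end{enumerate}
\end{Lem}

\begin{proof}
Each pilot sample has at least $c\lambda/\sqrt{\log n}\gg\log n$ expected edges. Put $\sigma_e^2=B_e(1-B_e)/m_e$. By Bernstein's inequality, with probability $1-o(1)$ we have $\tilde V_e=(1+o(1))\sigma_e^2=(1+o(1))v_e$ in all blocks of both networks. Fix such pilot samples.

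Define $\xi_e=(\widehat B_e-B_e)/\sigma_e$ and $H_e=\xi_e^2-\widehat V_e/\sigma_e^2$. If $\eta_1,\dots,\eta_{m_e}$ are the standardized edge indicators of the block, then
\[
H_e=\frac1{m_e-1}\sum_{i\ne j}\eta_i\eta_j,\qquad\text{so}\qquad \bbE H_e=0,\quad \bbE H_e^2=2+o(1).
\]
Consider the term of $T_\pi$ indexed by $e$. Unprimed symbols refer to block $e$ of $X$, and primed symbols to block $\pi e$ of $Y$. Write $w=(\tilde V+\tilde V')^{-1}$, $\delta=B-B'$, $a=w\sigma^2$ and $a'=w\sigma'^2$, so that $a+a'=1+o(1)$. The term equals
\[
w\delta^2+2w\delta(\sigma\xi-\sigma'\xi')+\frac{H+H'}2+\Big[\big(a-\tfrac12\big)H+\big(a'-\tfrac12\big)H'-2\sqrt{aa'}\,\xi\xi'\Big].
\]
Summing the four parts over $e$ gives $(1+o(1))\Delta_\pi$ and defines $L_\pi$, $S$ and $R_\pi$. The sum $S$ does not depend on $\pi$, and it has mean zero and variance $O(K^2)$.

The variables $H$, $H'$ and $\xi\xi'$ are centered and uncorrelated. The variance of the bracket is therefore
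\[
2\big(a-\tfrac12\big)^2+2\big(a'-\tfrac12\big)^2+4aa'+o(1)=2(a+a')^2-2(a+a')+1+o(1)=1+o(1).
\]
This identity is the reason why unequal community sizes do not affect the constant in Theorem \ref{Thm:power}. Similarly, the last two parts together have variance $2(a+a')^2+o(1)=2+o(1)$.

Bernstein's inequality gives $\bbP\{|\xi_e|>y\}\le2\exp(-cy^2)$ for $y\le\sqrt\lambda$. Condition on $|\xi_e|\le\sqrt\lambda$ in every block. The blocks remain independent. The discarded probability is smaller than any power of $1/n$, and all the variables are bounded by a power of $n$. Hence the means and variances above also change by less than any power of $1/n$. After conditioning, the $\xi_e$ are uniformly sub-Gaussian. Since $|H_e|\le\xi_e^2+C$, the $H_e$ and the brackets are uniformly sub-exponential.

The squared coefficients of the $\xi$'s in $L_\pi$ sum to at most $C\Delta_\pi$, which gives (a). For small $t$, the log moment generating function of a centered bracket is $(1+o(1))t^2/2+O(|t|^3)$. There are $K(K+1)/2$ independent brackets, which gives (b). The factors 2 in (a) and (b) absorb the change in the means. Lyapunov's theorem gives (c).
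\end{proof}

\subsection{Proofs of Theorems \ref{Thm:null} and \ref{Thm:power}}

If $\Delta_\pi=0$, then $T_\pi=S+R_\pi$. Theorem \ref{Thm:null} follows from Lemma \ref{Lem:expand}(c) and $T\le T_\pi$.

For Theorem \ref{Thm:power}, apply part (a) with $t=\pm\eps/(2C)$, where we may assume $C\ge1$. This gives
\begin{equation}\label{eq:linear}
\bbP\{|L_\pi|>\eps\Delta_\pi/2+y\}\le4\exp\{-\eps y/(2C)\}.
\end{equation}
Take $y=4CK\log K/\eps=o(r_K)$ and use $K!\le\exp(K\log K)$. With probability $1-o(1)$, we get $|L_\pi|\le\eps\Delta_\pi/2+o(r_K)$ for all $\pi$.

Next, apply part (b) with $t=-2\sqrt{\log K/K}$. Since $|t|r_K=2K\log K$ and $K^2t^2/4=K\log K$,
\[
\bbP\{R_\pi<-(1+\eps/2)r_K\}\le2\exp\{-(1+\eps-o(1))K\log K\}.
\]
A union bound over $\pi$, together with $S=o_p(r_K)$, proves the lower bound in \eqref{eq:sandwich}. For the upper bound, evaluate $T_\pi$ at a minimizer of $\Delta_\pi$ and use part (c).

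Finally, let $\Delta\ge(1+\eps)r_K$. Using \eqref{eq:sandwich} with $\eps/6$ in place of $\eps$ gives $T\ge\eps r_K/2$ with probability tending to one. For large $K$, this exceeds both $z_\alpha K$ and $K\log K$. \hfill$\square$

\subsection{Proofs of Theorem \ref{Thm:lower} and Corollary \ref{Cor:four}}

It suffices to prove the theorem with $1-2\eps$ in place of $1-\eps$, for $\eps<1/2$.

\emph{Step 1: the priors.} Fix any labels $g_x$ and $g_y$ whose communities have sizes $\lfloor n/K\rfloor$ or $\lceil n/K\rceil$. Put
\[
M=\lceil n/K\rceil^2,\quad p=\rho/4,\quad \tau=2(1-\eps)\sqrt{\log K/K},\quad p_\pm=p\pm\sqrt{\tau p(1-p)/M}.
\]
Set all diagonal entries to $3\rho/4$. Draw the off-diagonal entries of $B^x$ independently and uniformly from $\{p_+,p_-\}$. Under the null prior, $B^y_{\pi e}=B^x_e$ for a uniformly random $\pi$. Under the alternative prior, $B^y$ is an independent copy of $B^x$. Since $p_\pm=(1+o(1))p$, Assumptions \ref{Ass:1}--\ref{Ass:3} hold.

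Under the alternative prior, Hoeffding's inequality and a union bound show that, with probability $1-o(1)$, every permutation mismatches at least $\frac12\binom K2-2r_K$ entries. Each mismatch contributes $(2+o(1))\tau$ to $\Delta_\pi$. Hence $\Delta\ge(1-\eps-o(1))r_K$. It remains to show that the laws of the data under the two priors are at total variation distance $o(1)$.

\emph{Step 2: the likelihood ratio.} The diagonal blocks carry no information. Adding observations cannot reduce the distance, so we may assume that every other block has $M$ trials. The edge counts $x_e$ and $y_e$ are sufficient. Let $P_\pm$ be the probability mass functions of $\mathrm{Bin}(M,p_\pm)$, and set
\[
\bar P=\frac{P_++P_-}2,\qquad f=\frac{P_+-P_-}{P_++P_-}.
\]
Under the alternative prior, the counts are independent with law $\bar P$. We write $\bbE$ for expectation under this law. The likelihood ratio of the null prior to the alternative prior is
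\[
\Lambda=\frac1{K!}\sum_\pi\Lambda_\pi,\qquad \Lambda_\pi=\prod_e\{1+f(x_e)f(y_{\pi e})\},
\]
where $e$ runs over the off-diagonal blocks.

We have $|f|\le1$ and $\bbE f=0$. By the subadditivity of the squared Hellinger distance,
\[
\kappa:=\bbE f^2\le\sum_x\Big(\sqrt{P_+(x)}-\sqrt{P_-(x)}\Big)^2\le(1+o(1))\frac{M(p_+-p_-)^2}{4p(1-p)}=(1+o(1))\tau .
\]
The function $\log(P_+/P_-)$ is affine in $x$. Its slope is $O(\sqrt{\tau/(Mp)})$, and its value at $x=Mp$ is $O(\tau)$. Since $f=\tanh\{\frac12\log(P_+/P_-)\}$ and $\bbE|x_e-Mp|^3=O((Mp)^{3/2})$, we also have $\bbE|f|^3=O(\tau^{3/2})$.

\emph{Step 3: truncation.} For a set $F$ of communities, let $\Lambda_{\pi,F}$ be the part of the product $\Lambda_\pi$ with $e\subset F$. Let $\mathcal E_\pi$ be the event that
\[
\log\Lambda_{\pi,F}\le(1+\eps)\binom{|F|}2\frac{\tau^2}2\qquad\text{whenever }|F|\ge K/8 .
\]
Put $t=\eps/2$. For $|z|\le1$, we have $(1+z)^{1+t}\le1+(1+t)z+t(1+t)z^2/2+C|z|^3$. Therefore
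\[
\bbE\{1+f(x_e)f(y_{\pi e})\}^{1+t}\le\exp\{(1+o(1))t(1+t)\tau^2/2\}.
\]
Apply Markov's inequality to $\Lambda_{\pi,F}^t$ under the law with density $\Lambda_\pi$. A given $F$ violates the bound with probability at most
\[
\exp\Big\{-(t^2-o(1))\binom{|F|}2\frac{\tau^2}2\Big\}\le\exp(-cK\log K),
\]
where $c$ depends on $\eps$. There are at most $2^K$ sets $F$. Hence $\tilde\Lambda=(K!)^{-1}\sum_\pi\Lambda_\pi\mathbf 1_{\mathcal E_\pi}$ satisfies $\bbE\tilde\Lambda=1-o(1)$.

\emph{Step 4: the second moment.} Fix $\pi$ and $\pi'$. Suppose that $\pi^{-1}\pi'$ has a set $F$ of $\ell$ fixed points and has $j$ cycles of length two. The product $\Lambda_\pi\Lambda_{\pi'}$ splits into independent factors, one for each orbit of $\pi^{-1}\pi'$ on the off-diagonal blocks. An orbit of length $h$ gives a cycle of $2h$ terms of the form $1+ff$. Since $\bbE f=0$, its expectation is $1+\kappa^{2h}$.

Among the blocks not contained in $F$, there are $j$ orbits of length one and at most $(2j+1)K$ orbits of length two. These blocks thus contribute at most
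\[
\exp\{j\kappa^2+(2j+1)K\kappa^4+K^2\kappa^6\}=\exp\{o(1)(j+1)\}.
\]
The blocks inside $F$ give the factor $\Lambda_{\pi,F}^2$. If $\ell<K/8$, we drop the truncation, and the expectation is $(1+\kappa^2)^{\binom\ell2}$. If $\ell\ge K/8$, we keep only the constraint that $\mathcal E_\pi$ places on $F$, and use $\bbE\Lambda_{\pi,F}=1$. Since $(1+\eps)(1-\eps)^2\le1-\eps$, the contribution is at most
\[
G_K(\ell)=\begin{cases}\exp(2\ell^2\log K/K),&\ell<K/8,\\ K^{(1-\eps)\ell},&\ell\ge K/8.\end{cases}
\]
So $\bbE\tilde\Lambda^2$ is at most the mean of $G_K(\ell)\exp\{o(1)(j+1)\}$ over a uniformly random permutation.

For fixed $(\ell,j)$, this quantity tends to one. The probability of the value $(\ell,j)$ is at most $1/(\ell!\,j!\,2^j)$. For large $K$, we have $G_K(\ell)\le\ell^{\ell/2}$ when $3\le\ell<K/8$, because $\ell/\log\ell$ is increasing. When $\ell\ge K/8$, we have $G_K(\ell)/\ell!\le(24K^{-\eps})^\ell$. The tails in $\ell$ and $j$ are therefore uniformly small, and $\bbE\tilde\Lambda^2\le1+o(1)$.

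Thus $\tilde\Lambda\to1$ in $L^2$. Since $\Lambda\ge\tilde\Lambda$ and $\bbE\Lambda=1$, it follows that $\bbE|\Lambda-1|\to0$. This proves Theorem \ref{Thm:lower}.

For Corollary \ref{Cor:four}, Lemma \ref{Lem:labels} settles the comparison of the partitions. If they coincide, Lemma \ref{Lem:expand} and \eqref{eq:linear} give $T_{\mathrm{id}}=O_p(K)$ when $\Delta_{\mathrm{id}}=0$, and $T_{\mathrm{id}}\ge\frac34\Delta_{\mathrm{id}}-O_p(K)$ in general. Cases (iii) and (iv) are separated by Theorem \ref{Thm:null} and the end of the proof of Theorem \ref{Thm:power}. The last assertion follows by taking two different partitions in Step 1. \hfill$\square$

\subsection{Proof of Theorem \ref{Thm:hard}}

The main step turns a system of equations into a matrix.

\begin{Lem}\label{Lem:gadget}
Fix $k$, let $K$ be large, and put $d=\lfloor K^{1/(k+6)}\rfloor$. From $A$ and $b\in\bbZ_Q^{d^2}$ one can compute in polynomial time a symmetric rational matrix $W_b\in[0,1]^{K\times K}$, with zero diagonal, such that:
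\begin{enumerate}
\item[(a)] $D(W_0,W_{As})=0$ for every $s\in\bbZ_Q^d$;
\item[(b)] $\|W_{b+\zeta}-W_b\|^2\le d^{4-2k}$ whenever $\max_i|\zeta_i|\le d$;
\item[(c)] in the uniform case, $D(W_0,W_b)^2\ge d^{2k-13}$ with probability $1-o(1)$.
\end{enumerate}
\end{Lem}

\begin{proof}
\emph{The construction.} For large $d$, the $2k$ prime factors of $Q$ lie in $(d,2d]$. Write $Q=Q_1Q_2$, where each factor is a product of $k$ of them. Let $a_i$ be the $i$th row of $A$. We define a collection of \emph{cells}. Each cell $\omega$ has an abelian group $\Gamma_\omega$ and a homomorphism $\phi_\omega:\bbZ_Q^d\to\Gamma_\omega$.
\begin{itemize}
\item For $i\le d^2$ and $j\in\{1,2\}$, the \emph{large cell} $(i,j)$ has group $\bbZ_{Q_j}$ and map $\phi(s)=\langle a_i,s\rangle\bmod Q_j$.
\item For $i\le d^2$, $l\le d$ and each prime $p\mid Q$, the \emph{small cell} $(i,l,p)$ has group $\bbZ_p^2$ and map $\phi(s)=(\sum_{h<l}a_{ih}s_h,\ s_l)\bmod p$.
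\item One further cell has the trivial group.
\end{itemize}
The number of cells is $J=O(d^3)$.

Each of the $K$ row indices $u$ is assigned a cell $\omega(u)$ and a value $x(u)\in\Gamma_{\omega(u)}$. Every element of the group of a large cell is represented by one index. Every element of the group of a small cell is represented by $d^k$ indices. This uses $O(d^{k+5})$ indices. The remaining indices, of which there are more than $d^k$, represent the element of the trivial cell.

Number the unordered pairs of cells, equal pairs included, by distinct integers $0\le\nu<J^2$. For $u\ne v$, set
\[
W_b(u,v)=\frac{3\nu\big(\omega(u),\omega(v)\big)+w_b(u,v)}{3J^2},
\]
where $w_b(u,v)\in[0,1]$ is defined as follows. Let $[\![y]\!]$ denote the distance from $y$ to the nearest integer.
\begin{itemize}
\item Suppose that the two cells are $(i,1)$ and $(i,2)$. Let $z\in\bbZ_Q$ be the element whose residues modulo $Q_1$ and $Q_2$ are the two values. Set $w_b(u,v)=[\![(z-b_i)/Q]\!]$.
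\item For any other pair of cells, call $u$ and $v$ \emph{compatible} if some $s$ has $\phi_{\omega(u)}(s)=x(u)$ and $\phi_{\omega(v)}(s)=x(v)$. Set $w_b(u,v)=1$ if they are compatible, and $w_b(u,v)=0$ if not.
\end{itemize}
Compatibility is decided by linear algebra modulo each prime, so the construction takes polynomial time.

\emph{Proof of (a).} Permute the indices within each cell $\omega$ so that all values are translated by $\phi_\omega(s)$. This preserves compatibility, and it replaces $z$ by $z+\langle a_i,s\rangle$. It therefore carries $W_0$ to $W_{As}$.

\emph{Proof of (b).} Only $d^2Q$ entries depend on $b$, and each changes by at most $d/Q$. The squared norm of the change is at most $d^4/Q\le d^{4-2k}$.

\emph{Proof of (c).} With probability $1-o(1)$, the rows of $A$ are pairwise linearly independent modulo every prime factor of $Q$. Also with probability $1-o(1)$, there are no $s,s'\in\bbZ_Q^d$ such that
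\begin{equation}\label{eq:close}
\Big|\,[\![\langle a_i,s\rangle/Q]\!]-[\![(\langle a_i,s'\rangle-b_i)/Q]\!]\,\Big|<\tfrac1{10}\qquad\text{for all }i .
\end{equation}
Indeed, given $A$, $s$ and $s'$, the $d^2$ conditions are independent, and each has probability at most $2/5+2/Q\le1/2$. The union bound is $Q^{2d}2^{-d^2}=o(1)$. Fix $A$ and $b$ with these two properties.

Suppose that some permutation $\pi$ has $\|W_0-W_b^\pi\|^2<d^{2k}/(30J^2)^2$. Draw $s$ uniformly from $\bbZ_Q^d$. In each cell $\omega$, independently draw a uniform index $u_\omega$ among those with value $\phi_\omega(s)$.

For distinct cells, the pair $(u_\omega,u_{\omega'})$ takes any given value with probability at most $d^{-2k}$. To see this, note that the value in a large cell is uniform, and that the values in two large cells are jointly uniform. This follows from the linear independence and the Chinese remainder theorem. In any other cell, the index is chosen among at least $d^k$ candidates.

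Different pairs of cells involve disjoint sets of entries. Hence
\[
\bbE\sum_{\{\omega,\omega'\}:\,\omega\ne\omega'}\big\{W_0(u_\omega,u_{\omega'})-W_b(\pi u_\omega,\pi u_{\omega'})\big\}^2\le d^{-2k}\|W_0-W_b^\pi\|^2<(30J^2)^{-2}.
\]
Fix an outcome for which the sum is below $(30J^2)^{-2}$. In every term, the two numbers $\nu$ are then equal, and the two numbers $w$ differ by less than $1/10$.

Equality of the numbers $\nu$ means that $\pi u_\omega$ lies in $\omega$ or $\omega'$, for every $\omega'\ne\omega$. Since $J\ge3$, it lies in $\omega$. Put $y_\omega=x(\pi u_\omega)$. Except for the pairs of cells $\{(i,1),(i,2)\}$, we have $w_0(u_\omega,u_{\omega'})=1$, so $\pi u_\omega$ and $\pi u_{\omega'}$ are compatible.

We now read a vector $s'$ from these values. For fixed $l$ and $p$, compatibility forces the second coordinate of $y_{(i,l,p)}$ to be the same for all $i$. Define $s'\in\bbZ_Q^d$ by taking this common value as $s'_l\bmod p$. The first coordinate of $y_{(i,1,p)}$ is zero, because this value lies in the image of its map. Compatibility between $(i,l,p)$ and $(i,l+1,p)$ then gives $y_{(i,l,p)}=\phi_{(i,l,p)}(s')$, by induction on $l$. For $p\mid Q_j$, compatibility between $(i,d,p)$ and $(i,j)$ gives $y_{(i,j)}\equiv\langle a_i,s'\rangle\pmod p$.

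The element of $\bbZ_Q$ with residues $y_{(i,1)}$ and $y_{(i,2)}$ is thus $\langle a_i,s'\rangle$. Comparing the two numbers $w$ for the cells $(i,1)$ and $(i,2)$ yields \eqref{eq:close}, which is a contradiction. Therefore $D(W_0,W_b)^2\ge d^{2k}/(30J^2)^2\ge d^{2k-13}$ for large $d$.
\end{proof}

We now prove the theorem. Choose $k$ with $42/(k+6)<\eps$, and let $d$ be as in Lemma \ref{Lem:gadget}. Since $K\ge n^\beta$, the number $n$ is bounded by a polynomial in $d$. Define $\gamma\in(0,1]$ by
\[
\lambda\gamma^2=\min\{\lambda,\ (1+\Delta_0)d^{2k-5}\}.
\]
Let $B(W)$ have diagonal entries $3\rho/4$ and off-diagonal entries $\rho(1+\gamma W_{uv})/4$. Fix labels with community sizes $\lfloor n/K\rfloor$ or $\lceil n/K\rceil$. Given $(A,b)$, generate $X$ from $B(W_0)$ and $Y$ from $B(W_b)$, and run $\psi$. Rounding the edge probabilities to precision $n^{-3}$ changes the law by $o(1)$, so the networks can be generated by a circuit of polynomial size. Assumptions \ref{Ass:1}--\ref{Ass:3} hold, and \eqref{eq:scale} gives
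\[
\Delta\asymp\lambda\gamma^2D(W_0,W_b)^2 .
\]

In the uniform case, Lemma \ref{Lem:gadget}(c) shows that, with probability $1-o(1)$,
\[
\Delta\ge c\min\{\lambda d^{2k-13},\ (1+\Delta_0)d^{4k-18}\}\ge\Delta_1 .
\]
The last step uses $d^{2k-13}\asymp K^{2-25/(k+6)}$ and $d^{4k-18}\asymp K^{4-42/(k+6)}$.

In the planted case, $\max_i|\zeta_i|\le d$ with probability $1-o(1)$. Lemma \ref{Lem:gadget}(b) then gives
\[
\lambda\gamma^2\|W_b-W_{As}\|^2\le(1+\Delta_0)/d .
\]
If $\Delta_0\ge1$, this bound and Lemma \ref{Lem:gadget}(a) imply $\Delta\le\Delta_0$ for large $d$. If $\Delta_0<1$, consider the laws of $Y$ under $B(W_b)$ and under $B(W_{As})$. Their Kullback--Leibler divergence is at most $C\lambda\gamma^2\|W_b-W_{As}\|^2=O(1/d)$. By Pinsker's inequality, the data are within total variation $o(1)$ of data from the pair $B(W_0),B(W_{As})$, for which $\Delta=0$.

The rejection probability in the uniform case therefore exceeds that in the planted case by at least $1-\Risk(\psi;\Delta_0,\Delta_1)-o(1)$. If the risk stayed below a constant less than one for infinitely many $n$, we would obtain circuits that contradict Assumption \ref{Ass:LWE} for infinitely many $d$. The reduction adds only polynomial size, so the same argument applies to the strong form. \hfill$\square$

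\subsection{Proofs of Theorem \ref{Thm:fast} and Corollary \ref{Cor:match}}

We use Babai's theorem \cite{Babai} that isomorphism of graphs on $K$ vertices can be decided in time $\exp\{(\log K)^{O(1)}\}$. By the standard polynomial reduction, it also applies to graphs with colored vertices and edges.

Given symmetric matrices $W,W'$ and a width $h>0$, draw one uniform variable $U$ on $[0,1]$. Replace every entry $y$ of both matrices by the color $\lfloor y/h+U\rfloor$, and accept if the two colored matrices are isomorphic. Entries $y$ and $y'$ receive different colors with probability at most $|y-y'|/h$. Entries of the same color differ by at most $h$. Since there are at most $K^2$ blocks, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:round}
\bbP\{\text{reject}\}\le K\,D(W,W')/h,\qquad\text{and acceptance implies }D(W,W')\le Kh .
\end{equation}

For Theorem \ref{Thm:fast}, apply this procedure to the matrices $\bar B^x,\bar B^y$ of block edge densities. Put $\sigma=K\sqrt\rho/n$, and take $h=c_1\sigma\sqrt{\Delta_1}/K$ for a small constant $c_1$. In each network, $\bbE\|\bar B-B\|\le CK\sigma$. By \eqref{eq:scale}, $D(B^x,B^y)\asymp\sigma\sqrt\Delta$.

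If $\Delta\le\Delta_0$, then \eqref{eq:round} bounds the rejection probability by
\[
\frac{CK^2(K+\sqrt{\Delta_0})}{c_1\sqrt{\Delta_1}}=o(1).
\]
If $\Delta\ge\Delta_1$, then $D(\bar B^x,\bar B^y)\ge c\sigma\sqrt{\Delta_1}-O_p(K\sigma)$. For $c_1<c$, this exceeds $Kh$ with probability tending to one, and the test rejects.

The first assertion of Corollary \ref{Cor:match} follows from \eqref{eq:round} with $h=3Kt$. For the second, apply Lemma \ref{Lem:gadget} with $t=d^{2-k}$. With probability $1-o(1)$, we have $D(W_0,W_b)\le t$ in the planted case and $D(W_0,W_b)\ge d^{2k-17/2}\,t$ in the uniform case. For large $k$, the factor $d^{2k-17/2}$ exceeds $K^{2-\eps}$. \hfill$\square$

\end{document}
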